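# A Necessary and Sufficient Condition for Global Convergence of a Simple Single Source Localization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the alternating direction method of multipliers of Luke, Sabach, Teboulle and Zatlawey for maximum likelihood single source localization. It is known to converge to a critical point when all its penalty parameters exceed 2. We determine, for each instance of the problem, exactly which parameters make it converge from every starting point. This happens if and only if their harmonic mean is larger than 1, or equals 1 and the sensors are not collinear. For such parameters, distinct sensors and almost every vector of ranges, we prove two more results. First, convergence is linear from every starting point. Second, the limit is almost surely a local minimizer of the original nonsmooth objective if one step is perturbed by independent, absolutely continuous, geometrically decaying errors, however small.

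**Keywords:** Single source localization, nonsmooth nonconvex minimization, method of multipliers, merit function, Łojasiewicz inequality, linear convergence.

**AMS Subject Classification:** 90C26, 90C90, 49M37, 65K05.

## 1 Introduction

Estimating the position of an emitter from noisy distances is a basic task in wireless networks, acoustics and navigation. The data are a set of sensors, or anchors, $\mathcal A=\{a_1,\dots,a_m\}\subset\mathbb R^n$ and positive ranges $d_1,\dots,d_m$. When the range errors are independent and Gaussian with a common variance, the maximum likelihood estimate solves

$$\min_{x\in\mathbb R^n}\Big\{f(x):=\sum_{j=1}^m\big(\|x-a_j\|-d_j\big)^2\Big\}.\tag{LS}$$

The function $f$ is nonconvex and has a kink at each anchor. Fitting squared ranges instead leads to a problem that can be solved globally [2, 9], but it changes the estimator. Iterative schemes for (LS) itself were analyzed in [3].

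Luke, Sabach, Teboulle and Zatlawey [11] rewrote (LS) as a smooth problem over a product of balls. From this they derived an alternating direction method of multipliers (ADMM) with explicit steps and one penalty parameter $\rho_j>0$ per sensor. Their main result [11, Theorem 4.1] is that, if every $\rho_j>2$, the iterates converge from any starting point to a critical point of the reformulation. They also observed that $\rho_j=1$ works well in practice. The theorem gives no rate, and its limit may be a saddle point of $f$ or an anchor.

Later work has developed in several directions. First-order methods for sensor networks are studied in [8, 18, 19]. Among these, Zhu, Shen, Liu and Varshney [19] prove convergence of a related proximal ADMM when a parameter exceeds a sufficient, data-dependent bound. Pun and So [15, 16] prove strong convexity properties of $f$ under conditions on the noise and the geometry. Gur and Sabach [7] show that nondifferentiable points are not minimizers, and give a procedure for escaping them. For general nonconvex ADMM, Themelis and Patrinos [17] obtain penalty bounds that are tight over a class of problems. Their objective is separable across the blocks, whereas the blocks in [11] are coupled by a bilinear term. To our knowledge, the parameter range in [11, Theorem 4.1] has not been improved.

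Our aim is to find the exact range. It is governed by the reciprocal of the harmonic mean,

$$\beta:=\frac1m\sum_{j=1}^m\frac1{\rho_j}.$$

We call $\rho=(\rho_1,\dots,\rho_m)$ *admissible* if $\beta<1$, or if $\beta=1$ and the anchors do not lie on one line. Theorem 4.1 shows, for all anchors and all positive ranges, that the algorithm converges from every starting point **if and only if** $\rho$ is admissible. The descent estimate of [11] requires $\beta<1/2$.

Theorem 4.2 assumes admissible parameters, distinct anchors, and ranges outside a null set. It gives linear convergence from every starting point. It also gives almost sure convergence to a local minimizer of $f$ when the $x$-step is subject to arbitrarily small, geometrically decaying, independent random errors with densities. Neither a small measurement noise nor a rank condition on the anchors is required.

The augmented Lagrangian need not decrease when $\beta>1/2$, so a different merit function is needed. Ours is a reduced concave objective plus a quadratic tracking error, a structure also used in [19]. The threshold is reached through an explicit choice of the quadratic term. At $\beta=1$ the decrease degenerates, and we recover it over three consecutive steps from the geometry of the anchors. The passage from decrease to convergence follows [1, 5].

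Section 2 introduces the reduced problem, and Section 3 the algorithm and its merit function. The main theorems are proved in Section 4, and Section 5 gives examples.

We write $\mathcal B$ for the closed unit ball, $\delta_C$ for the indicator function of $C$, and $\partial$ for the limiting subdifferential. The projection onto $d_j\mathcal B$ is $P_j$, and $N_j(z)$ is the normal cone to $d_j\mathcal B$ at $z$. Thus $N_j(z)=\{0\}$ if $\|z\|<d_j$, and $N_j(z)=\mathbb R_+z$ if $\|z\|=d_j$. We put $\tau_j:=1/\rho_j$ and $\nu_j(x):=(x-a_j)/\|x-a_j\|$. Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on the data, the parameters and the run, but not on the iteration index.

## 2 A Reduced Concave Reformulation of (LS)

The reformulation in [11] is the minimization of

$$F(x,\mathbf u):=\sum_{j=1}^m\Big(\tfrac12\|x-a_j\|^2-d_j\langle u_j,x-a_j\rangle+\delta_{\mathcal B}(u_j)\Big).$$

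Splitting $v_j=d_ju_j$ gives the augmented Lagrangian

$$L_\rho(x,\mathbf u,\mathbf v;\mathbf w):=\sum_{j=1}^m\Big(\tfrac12\|x-a_j\|^2-\langle v_j,x-a_j\rangle+\langle w_j,d_ju_j-v_j\rangle+\tfrac{\rho_j}2\|d_ju_j-v_j\|^2+\delta_{\mathcal B}(u_j)\Big).$$

We eliminate $x$ from $F$. Let $z_j:=d_ju_j$ and $Z:=d_1\mathcal B\times\dots\times d_m\mathcal B$, and define

$$g(\mathbf z):=\frac1m\sum_{j=1}^m(a_j+z_j),\qquad G(\mathbf z):=\frac1m\sum_{j=1}^m\langle a_j,z_j\rangle-\frac12\|g(\mathbf z)\|^2,\qquad h:=G+\delta_Z.$$

The minimizer of $F(\cdot,\mathbf u)$ is $x=g(\mathbf z)$. At this point, expanding the squares gives

$$mG(\mathbf z)+\frac12\sum_{j=1}^m\big(\|a_j\|^2+d_j^2\big)=\frac12f(x)+\sum_{j=1}^m\big(d_j\|x-a_j\|-\langle z_j,x-a_j\rangle\big).\tag{2.1}$$

For $\mathbf z\in Z$ we have

$$\partial h(\mathbf z)=\Big\{\tfrac1m\big(a_j-g(\mathbf z)+\xi_j\big)_{j=1}^m:\ \xi_j\in N_j(z_j)\Big\}.\tag{2.2}$$

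Let $f_i$ denote $f$ with its $i$-th summand removed.

**Proposition 2.1.** *Let $\mathbf z$ be a critical point of $h$. Put $x=g(\mathbf z)$, $u_j=z_j/d_j$, $w_j=a_j-x$ and $\mu_j=\|x-a_j\|/d_j$.*

1. *The point $(x,\mathbf u,\mathbf z;\mathbf w)$ is critical for $L_\rho$, and $(x,\mathbf u)$ is critical for $F$.*
2. *For all $j$ we have $x-a_j=\mu_jz_j$, and $z_j=d_j\nu_j(x)$ whenever $x\ne a_j$.*
3. *If $x\notin\mathcal A$, then $\nabla f(x)=0$. If the anchors are distinct and $x=a_i$, then $z_i=\frac12\nabla f_i(a_i)$.*

*Proof.* By (2.2) and the definition of $g$,

$$x-a_j\in N_j(z_j)\quad\text{for all }j,\qquad\sum_j(x-a_j-z_j)=0.$$

These are the criticality conditions of $F$, and also those of $L_\rho$ when $v_j=z_j$ and $w_j=a_j-x$. The inclusion gives item 2. Substituting item 2 into the equation gives item 3. $\square$

The function $h$ is semi-algebraic and continuous on its closed domain. By the nonsmooth Łojasiewicz inequality [4, Theorem 3.1], for each critical point $\mathbf z^*$ there are $\alpha\in[1/2,1)$ and $C>0$ such that

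$$|G(\mathbf z)-G(\mathbf z^*)|^\alpha\le C\operatorname{dist}(0,\partial h(\mathbf z))\quad\text{for all }\mathbf z\in Z\text{ near }\mathbf z^*.\tag{2.3}$$

The rest of this section identifies ranges for which one can take $\alpha=1/2$. It is needed only for Theorem 4.2.

For distinct anchors, we call $d=(d_1,\dots,d_m)$ *regular* if the following two conditions hold.

- **(R1)** $\|\nabla f_i(a_i)\|\ne2d_i$ for every $i$.
- **(R2)** Around each zero of $\nabla f$ in $\mathbb R^n\setminus\mathcal A$ there are smooth local coordinates such that $f$ depends on only some of them, and its Hessian with respect to these is nonsingular at that zero.

Condition (R2) allows for the spheres of critical points that can occur when the anchors do not span the space. The next proof is the classical Sard argument for squared distance functions (cf. [12, §6]).

**Proposition 2.2.** *For any distinct anchors, almost every $d\in\mathbb R^m_{++}$ is regular.*

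*Proof.* Since $f_i$ does not involve $d_i$, condition (R1) fails only on a union of $m$ graphs, which is a null set.

For (R2), we may assume that the affine hull of $\mathcal A$ is $\mathbb R^r\times\{0\}$. Write $x=(x',x'')$ accordingly. We use the parametric transversality theorem [6, Chapter 2, §3]: if a smooth map $(p,d)\mapsto\Gamma(p,d)$ has an everywhere surjective derivative in $d$, then $0$ is a regular value of $\Gamma(\cdot,d)$ for almost every $d$. Set

$$\Gamma(p,d):=\sum_j\big(p-a_j-d_j\nu_j(p)\big),\qquad\gamma(p,d):=\sum_j\Big(1-\frac{d_j}{\|p-a_j\|}\Big).$$

We apply the theorem three times.

(a) Take $\Gamma$ on $p\in\mathbb R^r\setminus\mathcal A$. Its $d$-derivatives $-\nu_j(p)$ span $\mathbb R^r$. Hence, for almost every $d$, the restriction of $f$ to $\mathbb R^r\setminus\mathcal A$ has a nonsingular Hessian at each of its critical points.

(b) Take $(\Gamma,\gamma)$ on the same set. Its $d$-derivatives $-(p-a_j,1)/\|p-a_j\|$ span $\mathbb R^{r+1}$. The domain has dimension only $r$, so for almost every $d$ the maps $\Gamma$ and $\gamma$ have no common zero.

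(c) Take $\Gamma$ on $p\in\mathbb R^r\times(0,\infty)$, viewing the anchors as points of $\mathbb R^{r+1}$. The vectors $\nu_j(p)$ span $\mathbb R^{r+1}$. Hence, for almost every $d$, the objective $\tilde f$ of (LS) in $\mathbb R^{r+1}$ has a nonsingular Hessian at each critical point in this half-space.

Let $x\notin\mathcal A$ be a zero of $\nabla f$. If $x''=0$, then $\nabla^2f(x)$ is block diagonal. Its blocks are the Hessian from (a) and $2\gamma(x',d)I_{n-r}$, so it is nonsingular by (a) and (b). If $x''\ne0$, use $x'$, $\|x''\|$ and angular variables as coordinates. Then $f=\tilde f(x',\|x''\|)$, and (c) applies. $\square$

**Proposition 2.3.** *If the anchors are distinct and $d$ is regular, then (2.3) holds with $\alpha=1/2$ at every critical point of $h$.*

*Proof.* Let $\mathbf z^*$ be critical and $x^*=g(\mathbf z^*)$. Take $\mathbf z\in Z$ near $\mathbf z^*$, and put $x=g(\mathbf z)$ and $\varepsilon=\operatorname{dist}(0,\partial h(\mathbf z))$. As $G$ is bounded on $Z$, we may assume that $\varepsilon$ is small.

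By (2.2) there are $\xi_j\in N_j(z_j)$ with $\|\xi_j-(x-a_j)\|\le m\varepsilon$. If $a_j\ne x^*$, then $\xi_j\ne0$ and $z_j=d_j\xi_j/\|\xi_j\|$. Therefore

$$\|z_j\|=d_j\quad\text{and}\quad z_j=d_j\nu_j(x)+O(\varepsilon)\qquad\text{whenever }a_j\ne x^*.\tag{2.4}$$

Suppose first that $x^*\notin\mathcal A$. Then $\nabla f(x)=2\sum_j(z_j-d_j\nu_j(x))=O(\varepsilon)$. Condition (R2) gives

$$|f(x)-f(x^*)|\le C\|\nabla f(x)\|^2=O(\varepsilon^2).$$

The $j$-th term of the last sum in (2.1) equals $\|x-a_j\|\,\|z_j-d_j\nu_j(x)\|^2/(2d_j)$. It is $O(\varepsilon^2)$, and it vanishes at $\mathbf z^*$. Hence $G(\mathbf z)-G(\mathbf z^*)=O(\varepsilon^2)$.

Suppose next that $x^*=a_i$. Proposition 2.1 and (R1) give $\|z_i^*\|<d_i$. Thus $\xi_i=0$ and $\|x-x^*\|\le m\varepsilon$. By (2.4), $z_j-z_j^*=O(\varepsilon)$ for $j\ne i$. Since $G$ is quadratic, $\nabla_{z_j}G(\mathbf z^*)=-\mu_jz_j^*/m$, and $\|z_j\|=\|z_j^*\|$ for $j\ne i$, we obtain

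$$G(\mathbf z)-G(\mathbf z^*)=\frac1{2m}\sum_{j\ne i}\mu_j\|z_j-z_j^*\|^2-\frac12\|x-x^*\|^2=O(\varepsilon^2).\qquad\square$$

## 3 The Algorithm and Its Merit Function

We state the method of [11, (3.8)–(3.11)], allowing an error $e^k$ in its first step.

**Algorithm 1.**

**Initialization.** Choose $\rho_1,\dots,\rho_m>0$ and an arbitrary point $\mathbf y^0=(x^0,\mathbf u^0,\mathbf v^0;\mathbf w^0)$.

**Main Loop.** For $k=0,1,\dots$, obtain $\mathbf y^{k+1}$ from

$$x^{k+1}=\frac1m\sum_{j=1}^m(a_j+v_j^k)+e^k,\tag{3.1}$$

and, for $j=1,\dots,m$,

$$z_j^{k+1}=d_ju_j^{k+1}=P_j\big(v_j^k-\tau_jw_j^k\big),\tag{3.2}$$

$$v_j^{k+1}=z_j^{k+1}+\tau_j\big(x^{k+1}-a_j+w_j^k\big),\tag{3.3}$$

$$w_j^{k+1}=w_j^k+\rho_j\big(z_j^{k+1}-v_j^{k+1}\big).\tag{3.4}$$

**Standing assumption.** There are $\sigma\ge0$ and $\theta\in(0,1)$ such that $\|e^k\|\le\eta_k:=\sigma\theta^k$ for all $k$.

A run with $e^k\equiv0$ is called *exact*. The exact runs are precisely those of [11], and a reader interested only in them may set $\sigma=0$ below.

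Put $s^k:=x^k-x^{k-1}$ and $\hat x^k:=x^k+s^k$.

**Proposition 3.1.** *For all $k\ge2$,*

$$w_j^k=a_j-x^k,\qquad v_j^k=z_j^k+\tau_js^k,\tag{3.5}$$

*and*

$$x^{k+1}=g(\mathbf z^k)+\beta s^k+e^k,\qquad z_j^{k+1}=P_j\big(z_j^k+\tau_j(\hat x^k-a_j)\big).\tag{3.6}$$

*Moreover, given any $x^{-1},x^0\in\mathbb R^n$ and $\mathbf z^0\in Z$, the starting point defined by $u_j^0=z_j^0/d_j$ and (3.5) generates a run that satisfies (3.5) and (3.6) for all $k\ge0$.*

*Proof.* Inserting (3.3) into (3.4) gives $w_j^{k+1}=a_j-x^{k+1}$ for all $k\ge0$. Whenever $w_j^k=a_j-x^k$, step (3.3) reads $v_j^{k+1}=z_j^{k+1}+\tau_js^{k+1}$. This proves (3.5) in both situations. Substituting (3.5) into (3.1) and (3.2) gives (3.6). $\square$

### 3.1 Properties of the Merit Function

Throughout this subsection $\beta\le1$ and $k\ge2$. Define

$$t^k:=g(\mathbf z^k)+\beta s^k-x^k,\qquad q^k:=g(\mathbf z^{k+1})-g(\mathbf z^k),\qquad E_k:=\frac1m\sum_{j=1}^m\rho_j\|z_j^{k+1}-z_j^k\|^2.$$

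The Cauchy–Schwarz inequality and (3.6) give

$$\|q^k\|^2\le\beta E_k,\qquad\hat x^k-g(\mathbf z^k)=(1+\beta)s^k-t^k,\tag{3.7}$$

$$(s^{k+1},t^{k+1})=\big(t^k,\ \beta(t^k-s^k)+q^k\big)+\big(e^k,\ (\beta-1)e^k\big).\tag{3.8}$$

The projection in (3.6) is characterized by

$$\xi_j^k:=\hat x^k-a_j-\rho_j(z_j^{k+1}-z_j^k)\in N_j(z_j^{k+1}).\tag{3.9}$$

Consider the quadratic form

$$Q(s,t):=\beta\|s\|^2-\beta\langle s,t\rangle+\|t\|^2=\frac{3\beta}4\|s-t\|^2+\frac\beta4\|s+t\|^2+(1-\beta)\|t\|^2.\tag{3.10}$$

The second expression shows that $\sqrt Q$ is a norm. Direct expansion gives

$$Q\big(t,\beta(t-s)+q\big)=\beta Q(s,t)+\beta\langle q,t-2s\rangle+\|q\|^2,\qquad Q\big(e,(\beta-1)e\big)=\|e\|^2.\tag{3.11}$$

Write $Q_k:=Q(s^k,t^k)$ and $\tilde Q_k:=Q(t^k,\beta(t^k-s^k)+q^k)$. By (3.7), (3.8), (3.11) and the triangle inequality,

$$\sqrt{Q_{k+1}}\le\sqrt{\tilde Q_k}+\eta_k,\qquad\sqrt{\tilde Q_k}\le\sqrt{Q_k}+\sqrt{E_k}.\tag{3.12}$$

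Our merit function is

$$V_k:=G(\mathbf z^k)+Q_k.$$

**Proposition 3.2.** *Let $\beta\le1$ and $D_k:=\frac12E_k+\frac{1-\beta}3Q_k$. Then*

$$G(\mathbf z^{k+1})+\tilde Q_k\le V_k-D_k.\tag{3.13}$$

*Consequently,*

$$V_{k+1}\le V_k-D_k+2\eta_k\sqrt{\tilde Q_k}+\eta_k^2.\tag{3.14}$$

*Proof.* We drop the index $k$ from $s,t,q,E$ and $Q$. By (3.9), $\langle\xi_j^k,z_j^{k+1}-z_j^k\rangle\ge0$. Averaging over $j$ yields

$$\frac1m\sum_j\langle a_j,z_j^{k+1}-z_j^k\rangle\le\langle\hat x^k,q\rangle-E.$$

Together with the definition of $G$ and (3.7), this gives

$$G(\mathbf z^{k+1})-G(\mathbf z^k)\le\langle(1+\beta)s-t,q\rangle-\tfrac12\|q\|^2-E.$$

Adding the first identity in (3.11), we find

$$G(\mathbf z^{k+1})+\tilde Q_k-V_k\le-(1-\beta)Q+(1-\beta)\langle q,s-t\rangle+\tfrac12\|q\|^2-E.$$

By (3.7) and (3.10),

$$\langle q,s-t\rangle\le\frac{\|q\|^2}{2\beta}+\frac\beta2\|s-t\|^2\le\frac12E+\frac23Q,\qquad\frac12\|q\|^2\le\frac\beta2E.$$

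Substituting these bounds proves (3.13). Inequality (3.14) then follows from (3.12). $\square$

**Proposition 3.3.** *If $\beta\le1$, then every run is bounded.*

*Proof.* Let $H_k:=V_k-\min_ZG$, so that $H_k\ge Q_k$. By (3.13), $\tilde Q_k\le H_k$. Hence (3.14) gives $\sqrt{H_{k+1}}\le\sqrt{H_k}+\eta_k$.

Since $\sum_k\eta_k<\infty$, the sequences $s^k$ and $t^k$ are bounded. So is $x^k=g(\mathbf z^k)+\beta s^k-t^k$, because $Z$ is compact. The remaining variables are bounded by (3.5). $\square$

At $\beta=1$ the decrease $D_k$ no longer involves $Q_k$. The next result compensates for this. If $\mathbf z$ barely moves, then $\hat x$ can move only along a line through each anchor, and for noncollinear anchors these lines have no common direction.

**Proposition 3.4.** *If $\beta=1$ and the anchors are not collinear, then*

$$Q_k\le C\big(E_k+E_{k+1}+E_{k+2}+\eta_k^2\big).$$

*Proof.* By (3.9), $\xi_j^k=\lambda_j^kz_j^{k+1}$ with $\lambda_j^k=\|\xi_j^k\|/d_j$. These scalars are bounded by Proposition 3.3, and so is $\varepsilon_k:=\sqrt{E_k}+\sqrt{E_{k+1}}$. Using (3.9) at $k$ and at $k+1$, we get

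$$\hat x^k-a_j=\lambda_j^kz_j^{k+1}+O(\varepsilon_k),\qquad\hat x^{k+1}-a_j=\lambda_j^{k+1}z_j^{k+1}+O(\varepsilon_k).$$

Write $p\wedge p':=pp'^T-p'p^T$. This product is bilinear and vanishes exactly when $p$ and $p'$ are linearly dependent. Thus, for every $j$,

$$(\hat x^k-a_j)\wedge(\hat x^{k+1}-\hat x^k)=(\hat x^k-a_j)\wedge(\hat x^{k+1}-a_j)=O(\varepsilon_k).$$

Subtracting this relation from the one for $j=1$ gives

$$(a_j-a_1)\wedge(\hat x^{k+1}-\hat x^k)=O(\varepsilon_k).$$

Two of the vectors $a_j-a_1$ are linearly independent, so the linear map $p\mapsto((a_j-a_1)\wedge p)_{j=1}^m$ is injective. Therefore $\hat x^{k+1}-\hat x^k=O(\varepsilon_k)$.

On the other hand, $\hat x^{k+1}-\hat x^k=2s^{k+1}-s^k$. Hence (3.8) with $\beta=1$ yields

$$\hat x^{k+1}-\hat x^k=2t^k-s^k+2e^k,\qquad\hat x^{k+2}-\hat x^{k+1}=t^k-2s^k+2q^k-e^k+2e^{k+1}.$$

So both $2t^k-s^k$ and $t^k-2s^k$ are $O(\varepsilon_k+\varepsilon_{k+1}+\eta_k)$. The same is then true of $s^k$ and $t^k$. $\square$

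## 4 Convergence Analysis

We group the iterations in blocks of three. For $\ell\ge1$, let $b_\ell\ge0$ be given by

$$b_\ell^2:=\eta_{3\ell}^2+\sum_{i=3\ell}^{3\ell+2}(E_i+Q_i).$$

**Proposition 4.1.** *Let $\rho$ be admissible. For every run there is $\Lambda>0$ such that, with $U_\ell:=V_{3\ell}+\Lambda\eta_{3\ell}^2$, the following hold for all $\ell\ge1$:*

1. *$U_{\ell+1}\le U_\ell-c\,b_\ell^2$;*
2. *$\operatorname{dist}(0,\partial h(\mathbf z^{3\ell+3}))\le Cb_\ell$ and $Q_{3\ell+3}+\eta_{3\ell+3}^2\le Cb_\ell^2$;*
3. *$\|\mathbf y^{i+1}-\mathbf y^i\|\le Cb_\ell$ for $3\ell\le i\le3\ell+2$.*

*Proof.* 1. Put $k=3\ell$ and $S=D_k+D_{k+1}+D_{k+2}$. There is a constant $C_1$ such that

$$b_\ell^2\le C_1(S+\eta_k^2).$$

For $\beta<1$ this is immediate. For $\beta=1$, Proposition 3.4 bounds $Q_k$, and then (3.12) bounds $Q_{k+1}$ and $Q_{k+2}$.

By (3.12) we also have $\sqrt{\tilde Q_i}\le2b_\ell$ for $k\le i\le k+2$. Summing (3.14) over the block gives

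$$V_{k+3}-V_k\le-S+12\eta_kb_\ell+3\eta_k^2\le-\frac{b_\ell^2}{2C_1}+(4+72C_1)\eta_k^2.$$

It remains to take $\Lambda=(4+72C_1)/(1-\theta^6)$.

2. Let $i=3\ell+2$. By (2.2), (3.7) and (3.9), the set $\partial h(\mathbf z^{i+1})$ contains the vector with blocks

$$\frac1m\Big((1+\beta)s^i-t^i-q^i-\rho_j(z_j^{i+1}-z_j^i)\Big),\qquad j=1,\dots,m.$$

Its norm is $O(b_\ell)$. The second bound follows from (3.12).

3. We have $x^{i+1}-x^i=s^{i+1}=t^i+e^i$ and $\mathbf z^{i+1}-\mathbf z^i=O(\sqrt{E_i})$. The increments of $\mathbf v$ and $\mathbf w$ are then bounded through (3.5). $\square$

**Lemma 4.1.** *Let $\rho$ be admissible. Then $\sum_\ell b_\ell<\infty$, and $\{\mathbf y^k\}$ has finite length. Its limit is the point associated by Proposition 2.1 with a critical point $\mathbf z^*$ of $h$. If (2.3) holds at $\mathbf z^*$ with $\alpha=1/2$, then the convergence is R-linear.*

*Proof.* The sequence $U_\ell$ is nonincreasing and bounded below by $\min_ZG$. So it has a limit $U^*$, and $b_\ell\to0$. By item 2 of Proposition 4.1, $G(\mathbf z^{3\ell})\to U^*$. The same item and the closedness of the graph of (2.2) show that every cluster point of $\{\mathbf z^{3\ell}\}$ is critical for $h$.

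The set of these cluster points is compact, and $G=U^*$ on it. Cover it by finitely many neighborhoods on which (2.3) holds, and let $\alpha$ be the largest of the exponents. For all large $\ell$,

$$|G(\mathbf z^{3\ell+3})-U^*|\le Cb_\ell^{1/\alpha}.$$

Put $\Delta_\ell:=U_\ell-U^*\ge0$. Since $1/\alpha\le2$ and $b_\ell\to0$, item 2 gives

$$\Delta_{\ell+1}^\alpha\le Cb_\ell\quad\text{for all large }\ell.\tag{4.1}$$

By item 1, the concavity of $r\mapsto r^{1-\alpha}$, and (4.1),

$$c\,b_{\ell+1}^2\le\Delta_{\ell+1}-\Delta_{\ell+2}\le\frac{\Delta_{\ell+1}^\alpha}{1-\alpha}\big(\Delta_{\ell+1}^{1-\alpha}-\Delta_{\ell+2}^{1-\alpha}\big)\le Cb_\ell\big(\Delta_{\ell+1}^{1-\alpha}-\Delta_{\ell+2}^{1-\alpha}\big).$$

The arithmetic–geometric mean inequality turns this into

$$2b_{\ell+1}\le b_\ell+C\big(\Delta_{\ell+1}^{1-\alpha}-\Delta_{\ell+2}^{1-\alpha}\big).$$

Summation gives $\sum_\ell b_\ell<\infty$, and item 3 gives finite length. Because $s^k,t^k\to0$, the limit satisfies $x^*=g(\mathbf z^*)$, $\mathbf v^*=\mathbf z^*$ and $w_j^*=a_j-x^*$.

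If $\alpha=1/2$ is valid at $\mathbf z^*$, then (4.1) and item 1 give $\Delta_{\ell+1}\le C(\Delta_\ell-\Delta_{\ell+1})$ for large $\ell$. Hence $\Delta_\ell$ decays geometrically, and so does $b_\ell\le\sqrt{\Delta_\ell/c}$. By item 3, the same holds for $\|\mathbf y^k-\mathbf y^*\|$. $\square$

We are ready for the main theorem.

**Theorem 4.1 (characterization of global convergence).** *Let $a_1,\dots,a_m\in\mathbb R^n$ and $d_1,\dots,d_m>0$ be arbitrary. The exact runs of Algorithm 1 converge for every starting point if and only if $\rho$ is admissible. More precisely:*

1. *If $\beta<1$, or if $\beta=1$ and the anchors are not collinear, then every run has finite length and converges to a critical point $\mathbf y^*$ of $L_\rho$. The pair $(x^*,\mathbf u^*)$ is a critical point of $F$. This also holds with errors satisfying the standing assumption.*
2. *If $\beta=1$ and the anchors are collinear, then there is a nonconstant exact run of period six.*
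3. *If $\beta>1$, then there is $R>0$ such that $\{x^k\}$ is unbounded for every exact run with $\|\frac1m\sum_j(a_j+v_j^0)\|>R$.*

*Proof.* 1. Combine Lemma 4.1 with Proposition 2.1.

2. Write $a_j=a+r_jp$ with $\|p\|=1$. The function

$$\varphi(r):=f(a+rp)=\sum_j\big(|r-r_j|-d_j\big)^2$$

is coercive, so it has a minimizer $r^*$. At each $r_j$ its left derivative is strictly larger than its right derivative. Hence $r^*\ne r_j$ for all $j$.

Put $x^*=a+r^*p$ and $z_j^*=d_j\operatorname{sign}(r^*-r_j)\,p$. The equation $\varphi'(r^*)=0$ says that $x^*=g(\mathbf z^*)$. Choose $\varepsilon$ with $0<3\varepsilon<\min_j|r^*-r_j|$, and set

$$x^k=x^*+\varepsilon\cos(k\pi/3)\,p,\qquad\mathbf z^k=\mathbf z^*\qquad(k\ge-1).$$

Then $x^{k+1}=x^*+x^k-x^{k-1}$, which is the first equation of (3.6). Since $\|\hat x^k-x^*\|\le3\varepsilon$, the vector $\hat x^k-a_j$ is a positive multiple of $z_j^*$. So the second equation of (3.6) holds too. By Proposition 3.1, this sequence comes from an exact run.

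3. Let $X^k=(x^k,x^{k-1})$. For $k\ge2$, (3.6) gives

$$X^{k+1}=AX^k+(g(\mathbf z^k),0),\qquad A=\begin{pmatrix}\beta I&-\beta I\\ I&0\end{pmatrix}.$$

The eigenvalues of $A$ are the roots of $\lambda^2-\beta\lambda+\beta$. For $1<\beta<4$ they have modulus $\sqrt\beta>1$. For $\beta\ge4$ they are real, and they exceed 1 because the polynomial is positive on $(-\infty,1]$.

Thus $A^{-1}$ has spectral radius less than 1, and there is a norm with $|AX|\ge\kappa|X|$ for some $\kappa>1$. With $K:=\max_{\mathbf z\in Z}|(g(\mathbf z),0)|/(\kappa-1)$, we obtain

$$|X^{k+1}|-K\ge\kappa\big(|X^k|-K\big).$$

So $|X^k|\to\infty$ as soon as $|X^2|>K$. This is the case when $x^1=\frac1m\sum_j(a_j+v_j^0)$ has sufficiently large norm. $\square$

### 4.1 Linear Convergence to Local Minimizers

We now ask which critical points can be limits. The usual argument for random starting points [10] needs an iteration map that pulls null sets back to null sets, and the projections in (3.2) can destroy this property. We use the errors $e^k$ instead. Avoiding unstable points through noise is a classical idea [14], and the cone estimate below is standard in stable manifold theory; see [13, 20] for recent nonautonomous versions. What must be checked here is that an error in $x$ alone excites an unstable direction, both at saddle points and at anchors.

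In terms of $\omega=(x,x^-,\mathbf z)$, recursion (3.6) reads $\omega^{k+1}=T(\omega^k)+\iota e^k$. Here $\iota e:=(e,0,0)$ and

$$T(\omega):=\Big(g(\mathbf z)+\beta(x-x^-),\ x,\ \big(P_j(z_j+\tau_j(2x-x^--a_j))\big)_{j=1}^m\Big).$$

Let $\mathbf z^*$ be a critical point of $h$ and $x^*=g(\mathbf z^*)$. We call $\omega^*=(x^*,x^*,\mathbf z^*)$ *spurious* if $x^*\in\mathcal A$, or if $x^*\notin\mathcal A$ and $\nabla^2f(x^*)$ has a negative eigenvalue.

**Lemma 4.2.** *Suppose that the anchors are distinct, (R1) holds, and $\omega^*$ is spurious. Then $T$ is smooth near $\omega^*$. Let $J$ be its Jacobian at $\omega^*$, and let $W_{cs}$ be the spectral subspace of $J$ for the eigenvalues of modulus at most 1. Then there is $p\in\mathbb R^n$ with $\iota p\notin W_{cs}$.*

*Proof.* At $\omega^*$, the argument of $P_j$ is $(1+\tau_j\mu_j)z_j^*$. If $x^*\ne a_j$, this point lies outside $d_j\mathcal B$, and we put $\Pi_j:=I-\nu_j(x^*)\nu_j(x^*)^T$. If $x^*=a_j$, it lies in the interior by (R1) and Proposition 2.1, and we put $\Pi_j:=I$. In both cases $P_j$ is smooth near this point, with derivative $\Pi_j/(1+\tau_j\mu_j)$.

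Let $\lambda>1$, and suppose that $(\lambda I-J)(\dot x,\dot x^-,\dot{\mathbf z})=\iota e$. The second and third groups of equations give

$$\dot x^-=\frac{\dot x}\lambda,\qquad\dot z_j=\frac{\tau_j(2-1/\lambda)}{\lambda(1+\tau_j\mu_j)-1}\,\Pi_j\dot x.$$

The first group then becomes $M(\lambda)\dot x=e$, where

$$M(\lambda):=\Big(\lambda-\beta+\frac\beta\lambda\Big)I-\frac1m\sum_{j=1}^m\frac{\tau_j(2-1/\lambda)}{\lambda(1+\tau_j\mu_j)-1}\,\Pi_j.$$

This matrix is symmetric, continuous in $\lambda>1$, and positive definite for large $\lambda$. Now let $\lambda\downarrow1$. If $x^*\notin\mathcal A$, then

$$M(\lambda)\to I-\frac1m\sum_j\frac{\Pi_j}{\mu_j}=\frac1{2m}\nabla^2f(x^*).$$

If $x^*=a_i$, then $\mu_i=0$ and $\Pi_i=I$, so all eigenvalues of $M(\lambda)$ tend to $-\infty$. In either case $M(\lambda)$ has a negative eigenvalue for $\lambda$ near 1. Hence $M(\lambda_0)$ is singular for some $\lambda_0>1$.

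The map $\lambda_0I-J$ is invertible on $W_{cs}$. If $\iota(\mathbb R^n)\subset W_{cs}$, then $M(\lambda_0)\dot x=e$ would be solvable for every $e$, which is a contradiction. $\square$

**Proposition 4.2.** *Suppose that the anchors are distinct and (R1) holds. Let the $e^k$ be independent random vectors, each with a density on $\mathbb R^n$. For every starting point, the probability that $\omega^k$ converges to a spurious point is zero.*

*Proof.* Fix a spurious $\omega^*$, and take $J$, $W_{cs}$ and $p$ from Lemma 4.2. Let $W_u$ be the complementary spectral subspace. Choose $1<\kappa_1<\kappa_2$ and norms on the two subspaces such that

$$|J\omega|\le\kappa_1|\omega|\ \text{ on }W_{cs},\qquad|J\omega|\ge\kappa_2|\omega|\ \text{ on }W_u.$$

After rescaling the first norm, $\iota p$ belongs to the cone $\mathcal K:=\{\omega:|\omega_{cs}|\le|\omega_u|\}$. Equip the whole space with the maximum of the two norms. Let $\epsilon=(\kappa_2-\kappa_1)/2$, and let $\mathcal O$ be a bounded open ball around $\omega^*$ on which $T-J$ is $\epsilon$-Lipschitz.

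If $\omega,\omega'\in\mathcal O$ and $\omega-\omega'\in\mathcal K$, then

$$|(T\omega-T\omega')_u|\ge(\kappa_2-\epsilon)|(\omega-\omega')_u|,\qquad|(T\omega-T\omega')_{cs}|\le(\kappa_1+\epsilon)|(\omega-\omega')_u|.$$

Since $\kappa_1+\epsilon=\kappa_2-\epsilon>1$, the difference remains in $\mathcal K$ and expands by at least this factor.

Fix $K\ge2$. Consider two error sequences that differ only in $e^K$, by a nonzero multiple of $p$. The corresponding states $\omega^{K+1}$ differ by a nonzero element of $\mathcal K$, and all later errors cancel in the difference of the states. So the two runs cannot both stay in the bounded set $\mathcal O$ for all $k>K$.

Thus, when all the other errors are fixed, the values of $e^K$ that keep the run in $\mathcal O$ for all $k>K$ form a Borel set that meets each line parallel to $p$ at most once. This set is Lebesgue null by Fubini's theorem. By independence and absolute continuity,

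$$\mathbb P\big(\omega^k\in\mathcal O\text{ for all }k>K\big)=0.$$

Countably many balls $\mathcal O$ cover the set of spurious points. A union over these balls and over $K$ completes the proof. $\square$

**Theorem 4.2 (linear convergence to local minimizers).** *Suppose that the anchors are distinct, $\rho$ is admissible, and $d$ is regular, as is the case for almost every $d\in\mathbb R^m_{++}$. Let the starting point be arbitrary.*

1. *Every run, exact or with errors $\|e^k\|\le\sigma\theta^k$, converges R-linearly. That is, $\|\mathbf y^k-\mathbf y^*\|\le C\zeta^k$ for some $C>0$ and $\zeta\in(0,1)$, which may depend on the run.*
2. *If the $e^k$ are independent, have densities, and satisfy $\|e^k\|\le\sigma\theta^k$ for some $\sigma>0$ and $\theta\in(0,1)$, then almost surely $x^*\notin\mathcal A$ and $x^*$ is a local minimizer of $f$.*

*Proof.* Almost every $d$ is regular by Proposition 2.2. Item 1 follows from Lemma 4.1 and Proposition 2.3.

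For item 2, the run converges by Lemma 4.1, and by Proposition 4.2 its limit is almost surely not spurious. Then $x^*\notin\mathcal A$, $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$. In the coordinates of (R2), the Hessian with respect to the variables on which $f$ depends is positive semidefinite and nonsingular. It is therefore positive definite, so $x^*$ is a local minimizer. $\square$

## 5 Examples

The following examples are worked out by hand; we report no numerical experiments.

**Example 5.1 (a common penalty parameter).** Let $\rho_j=\bar\rho$ for all $j$. By Theorem 4.1, the exact algorithm converges from every starting point precisely when $\bar\rho\ge1$ for noncollinear anchors, and precisely when $\bar\rho>1$ for collinear anchors.

The experiments in [11, Table 3] use three anchors drawn uniformly from a square, which are almost surely noncollinear. The value $\bar\rho=1$ tested there, outside the theory of that paper, is thus the smallest common value for which global convergence holds.

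Individual parameters can be much smaller. For $m\ge2$, the choice $\rho_1=1/(m-1)$, $\rho_2=\dots=\rho_m=m$ is admissible.

**Example 5.2 (the augmented Lagrangian can increase).** Let $m=n=1$, $a_1=0$, $d_1=1$ and $\rho_1<2$. When $z=1$ and (3.5) holds,

$$L_\rho=\tfrac12(x-1)^2-\tfrac12+\tfrac\beta2s^2.$$

Start from $z^0=1$, $s^0=\varepsilon>0$ and $x^0=1-(1-\beta)\varepsilon$. One exact step gives $z^1=1$, $s^1=\varepsilon$ and $x^1=1+\beta\varepsilon$. So $L_\rho$ increases by $(\beta-\frac12)\varepsilon^2>0$. The bound $\rho_j>2$ in [11] is therefore a limitation of the merit function used there.

**Example 5.3 (an exact run can stay at an anchor).** Let $m=1$, so that every $d_1>0$ is regular. The point $(a_1,0,0;0)$ is a fixed point of the exact algorithm, although $a_1$ is a strict local maximizer of $f$. Hence item 2 of Theorem 4.2, which covers every starting point, fails without the errors. With $e^k$ drawn independently and uniformly from $\sigma\theta^k\mathcal B$ and $\rho_1>1$, the same starting point leads almost surely to a minimizer, for any $\sigma>0$.

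Theorem 4.2 does not assert that the limit is a global minimizer. We also do not know whether a random starting point can replace the errors in its second item.

## References

[1] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

[2] A. Beck, P. Stoica, and J. Li. Exact and approximate solutions of source localization problems. *IEEE Trans. Signal Process.*, 56(5):1770–1778, 2008.

[3] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM J. Optim.*, 19(3):1397–1416, 2008.

[4] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4):1205–1223, 2007.

[5] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

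[6] V. Guillemin and A. Pollack. *Differential Topology.* Prentice-Hall, 1974.

[7] E. Gur and S. Sabach. Network localization and multi-dimensional scaling: escaping saddles and a local optimality condition. *Open J. Math. Optim.*, 6, article 6, 2025.

[8] E. Gur, S. Sabach, and S. Shtern. Alternating minimization based first-order method for the wireless sensor network localization problem. *IEEE Trans. Signal Process.*, 68:6418–6431, 2020.

[9] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson. Single-source localization as an eigenvalue problem. arXiv:2502.18135.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[11] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey. A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem. *J. Global Optim.*, 69:889–909, 2017. Numbering refers to the preprint of January 25, 2017.

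[12] J. Milnor. *Morse Theory.* Princeton University Press, 1963.

[13] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18(2):698–712, 1990.

[15] Y.-M. Pun and A. M.-C. So. Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements. *IEEE Trans. Signal Process.*, 70, 2022.

[16] Y.-M. Pun and A. M.-C. So. Global strong convexity and characterization of critical points of time-of-arrival-based source localization. *Comput. Geom.*, 2024.

[17] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 30(1):149–181, 2020.

[18] M. Zhang, Z. Wang, F. Yin, and X. Shen. Distributed scaled proximal ADMM algorithms for cooperative localization in WSNs. arXiv:2208.12005.

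[19] Q. Zhu, X. Shen, H. Liu, and P. K. Varshney. Distributed range-based passive target localization with sensor position estimation. arXiv:2509.18213.

[20] Strict saddle avoidance and escape times in sparse optimization without strict complementarity. Preprint, arXiv:2612.49702.
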